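# The Empirical Content of Noisy Adaptive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic models of aspiration-based adaptation can sustain any outcome of a game. The usual remedy is noise, which gives a model a unique limiting distribution (Bendor, Diermeier and Ting 2002). This paper shows that the indeterminacy survives: it passes from initial aspirations to the rule by which aspirations adjust.

First, take any finite game in which no player has two equal payoffs, add any nondegenerate, finitely valued noise, and let players learn by reinforcement comparison. An arbitrarily small smooth perturbation of linear aspiration adjustment makes any given full-support distribution of outcomes the unique long-run prediction, provided the floor on propensities is low enough.

Second, take a compact set of generic games with equal numbers of actions and full-support lotteries over a common finite set of payoffs. Every continuous, symmetric map from these games to distributions of play is approximated using one aspiration rule, shared by all players in all the games. This holds for Bush–Mosteller learning and for satisficing with continuous search probabilities. On such games, continuity and symmetry are the only long-run implications of the standard axioms that survive approximation.

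Third, social comparison does better. Under reinforcement comparison with approximately linear reference-group aspirations, a player's relative deprivation is bounded in terms of the variability of her behavior.

## 1 Introduction

Theories of adaptive behavior are often recommended for making sharper predictions than the theory of repeated games. Bendor, Diermeier and Ting (2002, henceforth BDT) showed that they have folk theorems of their own. Any outcome is stable if the players start with aspirations that it satisfies, and aspirations are hard to observe. BDT offered two remedies. Noise makes the process forget its starting point, and comparison with a reference group destabilizes unequal outcomes. (For the ensuing exchange see Bendor, Diermeier and Ting 2007 and Macy and Flache 2007.)

The first remedy is now standard. Many papers fix an aspiration rule, add noise, and determine which outcomes are selected (e.g., Karandikar et al. 1998; Cho and Matsui 2005; Chasparis, Arapostathis and Shamma 2013; Chasparis 2025). But an analyst who cannot observe aspirations does not know their exact law of motion either. BDT accordingly assume only that aspirations move toward payoffs. Each rule of that kind yields one prediction. The empirical content of the theory depends on how these predictions vary from rule to rule.

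We answer this question for large classes of games. Theorem 1 concerns a textbook model, reinforcement comparison with linear aspirations. It shows that every full-support distribution of outcomes is the unique prediction of a smooth model arbitrarily close to that one, once the propensity floor is low. The noise and the behavioral rule are held fixed.

One might still hope that a rule fitted to one game would be refuted by another. Theorem 2 removes this hope on compact sets of generic games with full-support payoff lotteries. There a single aspiration rule can approximate any continuous theory of play that ignores the names of players and actions. This yields an exact description of the long-run content of BDT's axioms on those games (Corollary 1). Theorems 3 and 4 turn to the second remedy and show that its success depends on the quantitative form of the comparison.

The closest precedents concern other theories. Bergin and Lipman (1996) show that state-dependent mutation rates can select any invariant distribution of an evolutionary process. Haile, Hortaçsu and Kosenok (2008) show that quantal response equilibrium can fit any behavior in a game if the shocks are not restricted to be i.i.d. Both results use freedom over the noise, and in the second case natural restrictions restore content (Goeree, Holt and Palfrey 2005). In Theorem 1 the noise is given and can be the same at every outcome. In form, Theorem 1 resembles Weinstein and Yildiz's (2007) result on rationalizability. Theorem 2 resembles the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on excess demand.

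Two known ideas enter the proofs. One is that the placement of aspirations governs whether a learner commits to an action or keeps searching (Gilboa and Schmeidler 1996; Chung et al. 2021). The other is that players can coordinate by testing hypotheses and signaling through play (Foster and Young 2003; Babichenko 2012; Marden, Young and Pao 2014). Those papers design whole learning algorithms. Here the behavioral rule is prescribed, and only the aspiration level is available.

## 2 The Predictive Content of Noisy Models: A Folk Theorem

There are $N$ players. Player $i$ has a finite set $S_i$ of at least two and at most $m$ actions, and $S=\prod_i S_i$ is the set of outcomes. Payoffs lie in a finite set $Z$ with extremes $\underline z<\overline z$. Put $I=[\underline z,\overline z]$ and $D=\overline z-\underline z$. A *game* $G$ gives each player $i$ a lottery $G_i(s)$ over $Z$ at each outcome $s$. Given the outcomes, payoffs are drawn independently across players and periods.

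In period $t$ player $i$ has a propensity vector $p_{i,t}$ and an aspiration $a_{i,t}\in I$. The players draw actions independently from their propensities, producing an outcome $s_t$. Player $i$ receives $\pi_{i,t}$, and her *stimulus* is $x_{i,t}=\pi_{i,t}-a_{i,t}$. We drop subscripts when possible and use primes for next period's values.

**Aspirations.** An *aspiration rule* determines $a'$, possibly at random, from the player's own $a$ and $\pi$ alone. The following definition collects BDT's axioms A3, A7 and A8.

**Definition 1** *An aspiration rule is **admissible** if $a'=a$ when $\pi=a$, if $a<a'\le\pi$ when $\pi>a$, and if $\pi\le a'<a$ when $\pi<a$.*

The leading example is the linear rule, with habituation rate $\lambda\in(0,1)$:

$$a'=a+\lambda(\pi-a).\tag{1}$$

**Reinforcement comparison.** Under this rule (Sutton and Barto 1998, §2.8; compare Erev and Roth 1998) each action $\alpha$ has an attraction $\theta(\alpha)$, and $p(\alpha)$ is proportional to $e^{\theta(\alpha)}$. After each period $bx$ is added to the attraction of the action just played, where $b>0$ is the learning rate. Any attraction more than $H$ below the largest is then raised to $H$ below it. We normalize the largest attraction to zero.

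The rule obeys the Law of Effect. It also excludes extreme propensities, since no action is less than $e^{-H}$ times as likely as another. We call $e^{-H}$ the *floor*.

**Definition 2** *A game is **separating** if, for each $i$, the vectors $G_i(s)$, $s\in S$, are linearly independent and remain so after any one coordinate is deleted.*

Start with any deterministic game in which no player has two equal payoffs. Add to each player's payoff a nondegenerate, finitely valued shock whose distribution does not depend on the outcome. The result is separating, whatever the size of the shock. Indeed, a nontrivial linear combination of distinct translates of the shock's distribution is nonzero at two points at least, namely its two extreme points.

**Theorem 1** *Consider any separating game in which players learn by reinforcement comparison with rate $b$. Fix $\lambda\in(0,1)$, a neighborhood of the constant function $\lambda$ in $C^\infty(I\times I)$, and a full-support distribution $\nu$ on $S$. For every sufficiently large $H$ there are functions $\Lambda_1,\dots,\Lambda_N$ in that neighborhood such that, under the admissible rules*

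$$a_i'=a_i+\Lambda_i(a_i,\pi_i)(\pi_i-a_i),$$

*the process has a unique stationary distribution, converges weakly to it from every initial state, and has limiting outcome distribution exactly $\nu$.*

(All proofs are in the appendix.)

In a noisy Prisoner's Dilemma, for example, the unique prediction can be that players cooperate 99 percent of the time. It can equally be that Row is exploited 99 percent of the time. The aspiration rules behind these predictions are smooth and increasing in both arguments. They agree with (1), and with each other, to any prescribed accuracy in any prescribed number of derivatives.

The source of this fragility is habituation. Under (1) the stimuli received over any interval sum to the change in aspiration divided by $\lambda$. Their sum is therefore at most $D/\lambda$ in absolute value, however good or bad the payoffs have been. So the level of payoffs exerts no sustained pressure on an entrenched action. A slight departure from (1) does exert such pressure, and it accumulates.

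The order of the choices matters. The floor must be low relative to the size of the perturbation, and the perturbation depends on the game. The next section removes the second qualification, at the price of smoothness.

## 3 The Individual Solution – Predictions Across Games

In this section every player has $m$ actions and $Z$ is fixed.

**Definition 3** *A game is **interactive** if (i) every lottery has full support on $Z$; (ii) a change in any one player's action changes every player's lottery; and (iii) distinct outcomes give distinct vectors of lotteries $(G_1(s),\dots,G_N(s))$.*

Interactive games form an open set of full measure. They include the linear $N$-person Prisoner's Dilemma when payoffs are paid as chances in a binary lottery. Some condition like (ii) is needed below, since a player cannot respond to the payoffs of someone who has no effect on her.

A *relabeling* $\sigma$ permutes the players and each player's actions. It acts in the obvious way on outcomes, distributions and games. Let $K$ be a compact set of interactive games that is closed under relabeling, and let $\Delta(S)$ be the set of distributions on $S$.

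**Definition 4** *A **theory** on $K$ is a continuous map $\Phi:K\to\Delta(S)$ with $\Phi(\sigma G)=\sigma\Phi(G)$ for all $\sigma$ and $G$. An adaptive model **reproduces** $\Phi$ within $\varepsilon$ if there is a horizon $M$ such that, for every $G\in K$ and every initial state, the empirical distribution $\hat\mu$ of the first $M$ outcomes satisfies $E\|\hat\mu-\Phi(G)\|_1\le\varepsilon$.*

In such a model every stationary distribution of outcomes is within $\varepsilon$ of $\Phi(G)$. Because the horizon is finite, sufficiently rare trembles or inertia increase the error by as little as we like.

**Bush–Mosteller learning and satisficing.** We say that a deterministic rule for updating propensities is of *Bush–Mosteller type* if it satisfies two axioms. In both, $\alpha$ is the action just played.

**B1** (small disappointments have small effects): For every $\eta'>0$ there is an $\eta>0$ such that $x\ge-\eta$ implies $p'(\alpha)\ge p(\alpha)-\eta'$.

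**B2** (large stimuli have definite effects): For every $x_0>0$ there is a $c\in(0,1)$ such that $x\ge x_0$ implies $1-p'(\alpha)\le(1-c)(1-p(\alpha))$, and $x\le-x_0$ implies $p'(\beta)\ge c\,p(\alpha)$ for all $\beta\neq\alpha$.

The linear rule of Bush and Mosteller (1955), with rate $l\in(0,1]$, is an example. If $x\ge0$, it moves a fraction $l|x|/D$ of every other propensity to $\alpha$. If $x<0$, it shares that fraction of $p(\alpha)$ equally among the other actions. The version in Macy and Flache (2002) also qualifies. So does satisficing, if a dissatisfied player redraws her action uniformly with a probability that is continuous and strictly increasing in her shortfall and vanishes at zero.

**Theorem 2** *Let $\Phi$ be any theory on $K$, and let $\varepsilon>0$.*

*(a) For every propensity rule of Bush–Mosteller type there is an admissible aspiration rule on a finite grid such that, when all players use these two rules, the model reproduces $\Phi$ within $\varepsilon$.*

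*(b) Fix $b>0$, $\lambda\in(0,1)$ and $\delta>0$. For every sufficiently large $H$ the same is true of reinforcement comparison, with an aspiration rule that always satisfies $|a'-a-\lambda(\pi-a)|\le\delta$.*

The aspiration rule is not told the game, the player's identity, her own action, or anything about the others. Yet the theory $\Phi$ may make her behavior depend in any continuous, symmetric way on everybody's payoffs. For instance, take finitely many interactive games, none a relabeling of another and none with a nontrivial symmetry. Any distributions of play in these games can be fitted simultaneously, even if the games differ only in one player's lottery at one outcome.

Part (b) can be read as a statement about rounding. A simulation must round (1) to a grid, and an arbitrarily fine randomized rounding convention can determine all of its long-run predictions. The rules in Theorem 2 achieve this by storing information in the fine digits of the aspiration level. They are not offered as psychology. They show what the axioms fail to exclude.

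BDT's own class can now be described exactly. An *aspiration-based adaptive process* in their sense has finite grids of propensities and aspirations, a positive probability of inertia, and admissible aspirations. It also obeys the Law of Effect (their A4–A6). A payoff that meets the aspiration does not lower the propensity of the action used, and one that exceeds it raises that propensity if possible. A payoff below the aspiration lowers it if possible and may give positive weight to any other action.

By their Theorem 5(3), such a process has a unique limiting distribution when all payoff lotteries are nondegenerate. Write $\mu_G$ for the resulting distribution of outcomes. Call the process *symmetric* if all players use the same rules and the rules ignore the names of actions.

**Corollary 1** *A map $\Phi:K\to\Delta(S)$ is a uniform limit of maps $G\mapsto\mu_G$ generated by symmetric aspiration-based adaptive processes if and only if it is a theory.*

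## 4 The Social Solution – Comparison with Others

Return to arbitrary finite games. Give player $i$ the *reference payoff* $r_i=\sum_jw_{ij}\pi_j$, where the weights are nonnegative and sum to one. Her stimulus is still $\pi_i-a_i$, but her aspiration now follows $r_i$. We allow the same imprecision that was decisive in Theorem 2(b):

$$|a_i'-a_i-\lambda(r_i-a_i)|\le\delta.\tag{2}$$

**Theorem 3** *Suppose players learn by reinforcement comparison with $H\ge bD$, and their aspirations lie in $I$ and satisfy (2). In any stationary distribution, let $u_j$ be player $j$'s mean payoff and $\mu_i(\alpha)$ the probability that $i$ plays $\alpha$. Then for every $i$,*

$$\sum_jw_{ij}u_j-u_i\;\le\;3D\Big(1-\max_\alpha\mu_i(\alpha)\Big)+\frac{\delta}{\lambda}.$$

A player who earns less than her reference group cannot settle on one action. The bound is uniform in the learning rate, the floor (given $H\ge bD$) and the details of rounding. It is informative when behavior is nearly pure. Following BDT, call the network *nondecomposable* if every nonempty proper subset of players puts positive weight on someone outside it.

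**Corollary 2** *Fix the game, $\lambda$ and a nondecomposable network. If a sequence of models as in Theorem 3 has $\delta\to0$ and stationary outcome distributions converging to a point mass at $s$, then all players have the same expected payoff at $s$.*

So BDT's equal-payoff prediction survives both noise and small errors of specification. The reason is that a persistent gap between $\pi_i$ and $r_i$ does not cancel over time. The linear form is doing real work, however. Specifying only the direction of adjustment is not enough.

**Theorem 4** *Fix any weights $(w_{ij})$. Theorem 2(a) remains true if admissibility is defined with the reference payoff in place of the player's own payoff, and the aspiration rule may depend on both.*

## 5 Conclusions

A unique prediction for each model is compatible with almost no restriction from the theory as a whole. In separating games this happens among smooth models arbitrarily close to reinforcement comparison with linear aspirations, when the floor is low. Across interactive games, BDT's axioms allow every continuous and symmetric pattern of long-run play, up to arbitrarily small error.

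These results concern the long run, which may be very long. They leave open the content of the theory over short horizons, and of Bush–Mosteller learning with monotone aspiration rules. Nor do they prevent tests of a fully specified model. They do show that a long-run prediction cannot be credited to aspiration-based adaptation as such. It must be traced to a further assumption, and approximately linear social comparison is one that can support a robust restriction.

## Appendix

Whenever reinforcement comparison is used we rescale payoffs so that $b=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the Azuma–Hoeffding inequality in the following form. If $\xi_0,\xi_1,\dots$ are uniformly bounded and their conditional means given the past are at most a negative constant, then

$$\Pr(\xi_j+\dots+\xi_{j+n-1}>r)\le e^{-c(r+n)}\qquad(r\ge0,\ n\ge1).\tag{3}$$

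Fix a player who uses reinforcement comparison, and an action $\alpha$. The *lead* of $\alpha$ is $g_t=\theta_t(\alpha)-\max_{\beta\ne\alpha}\theta_t(\beta)$. It satisfies

$$1-p_t(\alpha)\le me^{-g_t},\qquad p_t(\alpha)\ge e^{\min(g_t,0)}/m.\tag{4}$$

If $\alpha$ is played, $g_{t+1}$ equals $g_t+x_t$ truncated to $[-H,H]$. So if $\alpha$ is played at dates $0,\dots,n-1$, induction gives

$$g_n\ge\min\Big\{g_0+\sum_{u<n}x_u,\;\;H+\min_{0\le j\le n}\sum_{j\le u<n}x_u\Big\}.\tag{5}$$

Write $\operatorname{osc}$ for the largest coordinate of a vector minus the smallest. Imposing the floor preserves order and commutes with adding constants. Hence it does not increase $\operatorname{osc}(\theta-\tilde\theta)$.

Define the *bias* $y_t$ by $a_{t+1}-a_t=\lambda(x_t-y_t)$. Let $\bar y_t$ be its expectation given the past and $s_t$. Over any interval of dates,

$$\Big|\sum x_u-\sum y_u\Big|\le A:=D/\lambda.\tag{6}$$

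**Lemma 1** *Suppose the bias is bounded, and fix $\omega>0$. The constants below depend only on $\omega$, that bound, $m$, $D$ and $\lambda$ (and $\zeta$ in (iii)). In particular they do not depend on $H$, the initial state or the other players.*

*(i) If $\alpha$ is played and $y_u\ge\omega$ at dates $0,\dots,n-1$, then $g_n\ge\min(g_0+\omega n,H)-A$.*

*(ii) Let $g_0\ge2k$. The probability that the player first abandons $\alpha$ at some date $n\le M$, with $\bar y_u\ge\omega$ for all $u<n$, is at most $Ce^{-ck}+CMe^{-cH}$.*

*(iii) For each $\zeta>0$ there is a $k_1>0$ such that, for all $t\ge2mH/\omega$,*

$$\Pr\Big(g_t<-k_1\ \text{ and }\ \sum_{j\le u<t}\bar y_u\le-\omega(t-j)\text{ for all }0\le j<t\Big)\le\zeta.$$

*Proof:* Part (i) follows from (5) and (6).

For (ii) we may assume $k\ge2A$, so that $H\ge4A$. Put $\hat y_u=y_u-\bar y_u+\omega$. By (3), outside an event of probability $Ce^{-ck}+CMe^{-cH}$, two things hold: $\sum_{u<n}\hat y_u\ge(\omega n-k)/2$ for all $n$, and the sum of $\hat y_u$ over every interval in $[0,M]$ is at least $-H/4$. While $\alpha$ is played and $\bar y_u\ge\omega$ we have $y_u\ge\hat y_u$. So (5) and (6) give $g_n\ge\min(k+\omega n/2,\,H/2)$. Now sum the first bound in (4) over $n\le M$.

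For (iii), choose $k>0$ with $m^2De^{-k}\le\omega/4$, and put

$$V_t=\sum_{\beta\neq\alpha}\big(\theta_t(\beta)-\theta_t(\alpha)-k\big)^+,\qquad \bar V=m(k+D).$$

Imposing the floor never raises $V$. Also $V_0\le mH$ and $V_{t+1}\le V_t+(m-1)D$.

Let $\chi_t=1$ if $V_t>\bar V$ and the action $\beta$ played at $t$ has $\theta_t(\beta)-\theta_t(\alpha)<k+D$. Otherwise let $\chi_t=0$. When $V_t>\bar V$, some attraction exceeds $\theta_t(\alpha)$ by more than $2k+D$. Hence $\Pr(\chi_t=1\mid\text{past})\le me^{-k}$. Moreover,

$$V_{t+1}\le V_t+x_t+mD\chi_t\quad\text{whenever }V_t>\bar V,$$

because if $\chi_t=0$ the reinforcement changes one term of $V$ by exactly $x_t$.

The variables $\xi_u=y_u-\bar y_u+mD\chi_u-\omega/2$ have conditional means at most $-\omega/4$. By (3) there is an $r$ such that, with probability at least $1-\zeta$, all the sums $\sum_{j\le u<t}\xi_u$ are at most $r$. If the condition on $\bar y$ also holds, then by (6)

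$$\sum_{j\le u<t}(x_u+mD\chi_u)\le A+r-\omega(t-j)/2\quad\text{for all }j<t.$$

Apply this from the date after $V$ was last at most $\bar V$, or from date 0 if there is no such date. Since $\omega t/2\ge mH$, we get $V_t\le\bar V+mD+A+r$ in both cases. Finally, $g_t\ge-V_t-k$. QED.

### Proof of Theorem 1

*Step 1: a family of rules.* Fix $i$ and a function $f:S\to\mathbb R$. By Definition 2, for each $z^*\in Z$ there is a function $\phi_{z^*}$ on $Z$ that vanishes at $z^*$ and has mean $f(s)$ under $G_i(s)$ for every $s$. It can be chosen linearly in $f$.

Take a smooth partition of unity $(\chi_{z^*})$ on $I$ with $\chi_{z^*}=1$ near $z^*$. Put $\psi_i(a,z)=\sum_{z^*}\chi_{z^*}(a)\phi_{z^*}(z)$. This vanishes when $a$ is near $z$. Using narrow bump functions in $z$, extend it to a smooth function on $I\times I$ that vanishes near the diagonal. Define

$$\Lambda_i(a,z)=\lambda\Big(1-\delta\,\frac{\psi_i(a,z)}{z-a}\Big),$$

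with value $\lambda$ on the diagonal. Under this rule $y_{i,t}=\delta\psi_i(a_{i,t},\pi_{i,t})$. Therefore $\bar y_{i,t}=\delta f(s_t)$ for every player.

Fix $\Gamma>4/\min_s\nu(s)$. For $v\in\Delta(S)$ take

$$f_v(s)=-\Gamma+(\Gamma+1)\min\{1,|S|\,v(s)\}.$$

Then $-\Gamma\le f_v\le1$, the maximum of $f_v$ is 1, and $f_v(s)=-\Gamma$ if $v(s)=0$. Fix $\delta>0$ so small that, for all $v$ and $i$, the function $\Lambda_i$ lies in the given neighborhood, takes values in $(0,1)$, and makes $0\le\partial a'/\partial a\le\varrho:=1-\lambda/2$.

For given $v$, let $s^*$ be an outcome with $f_v(s^*)=1$. At $s^*$, whatever her aspiration, each player has a possible payoff with $\psi_i\ge1$. Call such a payoff *favorable*.

*Step 2: ergodicity.* Fix $H$ and $v$; constants in this step may depend on them. We use a coupling argument of the kind in Norman (1972) and Hairer, Mattingly and Scheutzow (2011). Measure the distance between states by

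$$d=\sum_i\big[\operatorname{osc}(\theta_i-\tilde\theta_i)+|a_i-\tilde a_i|\big].$$

A *history* is a finite sequence of outcomes and possible payoffs. Because of the floor, each history has probability bounded below over all initial states. If two copies of the process follow the same history, each aspiration difference contracts by $\varrho$ per period. Each oscillation grows by at most the current aspiration difference. So $d_t\le C_0d_0$, where $C_0=1+1/(1-\varrho)$.

Consider the history in which $s^*$ is always played and payoffs are favorable along one fixed aspiration path. Every other aspiration path approaches this one geometrically, so its biases are eventually at least $\delta/2$. By (6), a sufficiently long such history, say $\mathcal W$, drives the lead of each $s_i^*$ to $H$ at some date, from every initial state. From that date on, the attractions of $i$'s other actions are equal to one another.

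Now let two copies follow $\mathcal W$. The quantity $(g-\tilde g)^+$ is zero when $\tilde g=H$, and it grows by at most $|a-\tilde a|$ per period. The same holds with the copies exchanged. So at the end of $\mathcal W$, the distance is at most $C_0$ times the sum of the aspiration differences at its start.

Couple two copies so that their outcomes agree with maximal probability, and so that payoffs agree when outcomes do. Propensities are Lipschitz in $\theta$, so the histories differ within $n$ periods with probability at most $C_1nd_0$. The probability that the first copy follows $\mathcal W$ somewhere between dates $n/2$ and $n$ tends to one, uniformly in the initial state. If it does and the histories agree, then $d_n\le C_0^2\varrho^{n/2}d_0$. So we can fix $n$ with $E[d_n;\text{ histories agree}]\le d_0/4$.

Put $\hat d=\min(1,4C_1nd)$. If $\hat d_0<1$, then $E\hat d_n\le\hat d_0/2$. Thus the $n$-step kernel is nonexpansive for the Wasserstein metric of $\hat d$, and it halves the distance between close states. For an arbitrary pair of states, a common history of length $jn$ ending in $\mathcal W$ gives $\hat d\le1/2$ if $j$ is large. Two independent copies both follow it with probability bounded below. So the $jn$-step kernel is a strict contraction, which gives uniqueness and convergence.

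The state space is compact, and the kernel is weakly continuous in the state and $v$ jointly. By uniqueness, the stationary outcome distribution $\mu_v$ is continuous in $v$.

*Step 3: for all large $H$ and all $v$, $\sum_s\mu_v(s)f_v(s)\ge-3$.* Constants are now independent of $H$ and $v$. Suppose the inequality fails, and start the process in its stationary distribution. Following the proof of Pliss's (1972) lemma, put

$$W_0=0,\qquad W_{t+1}=\big(W_t+f_v(s_t)+2\big)^+.$$

Call $t\ge1$ a *trough* if $W_t=0$. Taking the positive part adds at most $\Gamma$, and does so only at troughs. Since $W_n\ge0$ and $f_v(s_t)+2$ has mean below $-1$, the expected number of troughs up to date $n$ is at least $n/\Gamma$.

At a trough, $\sum_{j\le u<t}f_v(s_u)\le-2(t-j)$ for all $j<t$. In particular $s_{t-1}\ne s^*$. Apply Lemma 1(iii) to each player, with $\alpha=s_i^*$, $\omega=\delta$ and $\zeta=1/(2N\Gamma)$. The expected number of troughs up to date $n$ at which all these leads are at least $-k_1$ is at least $n/(2\Gamma)-2mH/\delta$.

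Choose $k$ with $NCe^{-ck}\le1/4$ in Lemma 1(ii), and choose $n_1$ with $\delta n_1\ge2k+k_1+A$. Start from such a trough. By Lemma 1(i) and (4), there is probability at least $c_1>0$ that $s^*$ is played with favorable payoffs for $n_1$ periods. If $H\ge2k+A$, all leads are then at least $2k$.

Fix $M>4\Gamma/c_1$, and let $H$ be so large that $NCMe^{-cH}\le1/4$. By Lemma 1(ii), $s^*$ then continues for $M$ more periods with probability at least $1/2$.

Thus each of these troughs begins, with conditional probability at least $c_1/2$, a new run of $s^*$ of length at least $M$. At most $n/M+1$ such runs begin by date $n$. Letting $n\to\infty$ gives $c_1/(4\Gamma)\le1/M$, a contradiction.

*Step 4: attaining $\nu$.* If $v(s)=0$, Step 3 gives $-3\le1-\Gamma\mu_v(s)$. Hence $\mu_v(s)<\nu(s)$.

Let $F_s=\{v:\mu_v(s)\ge\nu(s)\}$, a closed set. Every $v$ lies in some $F_s$, and we have just shown that this $s$ must be in the support of $v$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) says that closed sets with this property have a common point. At that point $\mu_v\ge\nu$, so $\mu_v=\nu$. QED.

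### Proof of Theorem 2

Distances between lotteries and between games are in the supremum norm. By compactness there is a $\gamma\in(0,1/2]$ that bounds below, throughout $K$, all payoff probabilities and all the differences required by Definition 3.

*Step 1: storing a controller in the aspiration.* A *controller* is a finite set $Q$ of memory states, each marked *hold* or *search*, with a randomized update that depends on the memory state and the player's payoff.

Take a finite set of *levels* in $I\setminus Z$. A *coarse rule* takes a level or a point of $Z$, say $\hat a$, together with a payoff $z\neq\hat a$ and a mark. It returns a level that either equals $\hat a$ or lies strictly between $\hat a$ and $z$.

Given a horizon $M$, place a cluster of aspirations within $\eta$ of each level $\hat a$. Make the clusters so narrow that the intervals they span are disjoint from one another and from $Z$. Index the points of a cluster by $(\ell,q)$, with $|\ell|\le M+1$ and $q\in Q$, in lexicographic order. The grid consists of the clusters and $Z$. From $(\hat a,\ell,q)$, after payoff $z$, proceed as follows.

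- Update $q$ by the controller, and update $\hat a$ by the coarse rule using the mark of the old $q$.
- If the level changes, set $\ell'=0$.
- If it does not, set $\ell'=\max(\ell,0)+1$ when $z>\hat a$, and $\ell'=\min(\ell,0)-1$ when $z<\hat a$.
- If $\ell'$ is out of range, move instead to the next level or point of $Z$ in the direction of $z$, with $\ell'=0$ if it is a level.

From $a\in Z$, stay if $z=a$. Otherwise apply the coarse rule with the mark *hold*, taking $\ell'=0$ and a default memory state.

This rule is admissible. After the consecutive payoffs $\underline z,\overline z$, the aspiration lies in a cluster with $|\ell|\le1$. The controller then runs without interruption through date $M$. This has happened for all players by date $L$ with probability tending to one as $L\to\infty$. From now on we condition on it.

*Step 2: holding and searching.* Let $M$ be a fixed multiple of a large integer $L$. We choose the coarse rule so that the following hold for any controller, in any game in $K$, conditionally on any past.

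**C1.** The probability that a player's action changes during a given spell of holding, more than $L$ periods after it begins and before date $M$, tends to zero uniformly as $L\to\infty$.

**C2.** If $L$ periods of search are followed by $2L$ periods of holding, each action $\beta$ is played throughout the last $L$ periods with probability at least $c_0$, for all large $L$. Here $c_0>0$ does not depend on $L$ or on the multiple $M/L$.

*Case (a).* Let $x_0$ be a quarter of the gap between the two lowest payoffs, and take $c$ from B2. The levels are the midpoints between consecutive payoffs and one more, $\underline z+2\eta$, where $\eta\le x_0/4$. Call this last level *low*, and call the lowest midpoint *high*.

Holding aims at the low level, and searching aims at the high level. The coarse rule moves to its aim if that lies strictly between $\hat a$ and $z$. Otherwise it stays put or, if $\hat a\in Z$, moves to the adjacent midpoint toward $z$.

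At either of these two levels the payoff $\overline z$ gives $x\ge x_0$. At the high level $\underline z$ gives $x\le-x_0$. At the low level $x\ge-3\eta$ always. By B1 we can choose $\eta$ so that such a stimulus lowers $p(\alpha)$ by at most $\eta'=1/M^2$.

Suppose a holding player is at the low level with $1-p(\alpha)\le(1-c)^k$. Let $e_t$ be $1-p_t(\alpha)$ times the indicator that she has not yet abandoned $\alpha$. Since $\overline z$ has probability at least $\gamma$, we have $Ee_{t+1}\le(1-\gamma c)Ee_t+\eta'$. So the probability that she abandons $\alpha$ while holding, before date $M$, is at most

$$\sum_tEe_t\le\frac{(1-c)^k+1/M}{\gamma c}.\tag{7}$$

From any state a holding player reaches this position in $k+1$ periods with probability at least $\gamma(\gamma/m)^k$. She need only receive $\underline z$ once, and then play her most likely action $k$ times and receive $\overline z$ each time. She has $\lfloor L/(k+1)\rfloor$ attempts. Letting $L\to\infty$ and then $k\to\infty$ proves C1.

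For C2, prescribe the last three periods of search. In the first two she receives $\underline z$ and $\overline z$, which puts her at the high level. In the third she plays her most likely action, and receives $\underline z$ if that action is $\beta$ and $\overline z$ otherwise. Now some $\alpha\neq\beta$ has propensity at least $c/m$.

In the first period of holding she plays $\alpha$ and receives $\underline z$. This puts her at the low level with $p(\beta)\ge c^2/m$. She then plays $\beta$ and receives $\overline z$ for $k$ periods, where $k$ is fixed so that (7) is at most $1/2$ for large $M$. The probability of this sequence is bounded below by a constant, which proves C2.

*Case (b).* Choose $0<\delta'<\min(\lambda,1-\lambda)$ with $\delta'D\le\delta/2$. Take levels that meet the interior of every subinterval of $I$ of length $\eta$, where $\eta$ is smaller than every gap in $Z$. The coarse rule selects a permitted level nearest to

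$$\hat a+\lambda(z-\hat a)\mp\delta'|z-\hat a|,$$

with the minus sign for holding. The level selected is within $\eta$ of this target. The exceptional move in Step 1 has size $O(\eta)$, and it occurs only when the target is within $\eta$ of $\hat a$. So every update is within $\delta'D+O(\eta)\le\delta$ of (1), if $\eta$ is small.

While the controller runs, $y=\pm\delta'|z-\hat a|/\lambda+O(\eta)$, with the plus sign for holding. Under every lottery $E|z-\hat a|\ge\gamma D$. Put $\omega=\delta'\gamma D/(2\lambda)$ and fix $\eta$ small. Then $\bar y\ge\omega$ when holding and $\bar y\le-\omega$ when searching. When holding, the payoff farthest from $\hat a$ gives $y\ge\omega$. Take $L=\lceil2mH/\omega\rceil$, so that $L\to\infty$ means $H\to\infty$.

Consider a holding player and an action with lead at least $-k_1$. By Lemma 1(i) and (4), she raises its lead to $2k$ within a bounded time with probability bounded below. Both bounds depend on $k_1$ and $k$ but not on $H\ge2k+A$. By Lemma 1(ii) she then abandons the action with probability at most $Ce^{-ck}+o(1)$.

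Some action always has a nonnegative lead, so repeated attempts prove C1 as before. By Lemma 1(iii), after $L$ periods of search the lead of any given $\beta$ is at least $-k_1$ with probability at least $1/2$. One attempt, with a fixed large $k$, then proves C2.

*Step 3: the controller.* Choose $\rho<\gamma/7$ such that games in $K$ within $3\rho$ of each other have values of $\Phi$ within $\varepsilon/5$. Let $\mathcal H\subset K$ be a finite $\rho$-net of *hypotheses*.

Call two outcomes adjacent if they differ in exactly one coordinate. Take an Euler circuit $s^0,s^1,\dots,s^n=s^0$ that uses each ordered pair of adjacent outcomes once. Each coordinate changes in $n/N$ of its steps. Choose durations $d^h_k$, for $h\in\mathcal H$ and $k$ modulo $n$, and an integer $T\ge70n/\varepsilon$, such that:

- the $d_k^h$ are positive multiples of 20, all different;
- $\sum_kd^h_k=T$ for every $h$;
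- the distribution that puts weight $d^h_k/T$ on $s^k$, for each $k$, is within $\varepsilon/5$ of $\Phi(h)$.

To do this, choose distinct positive rational weights and clear denominators.

Time is counted in *units* of $U=3RL$ periods, where $R$ is chosen below. A *cycle* is $T$ units. The *script* of $h$ runs cyclically through $n$ stages. Stage $k$ lasts $d_k^h$ units, and its first unit is called *step $k$*.

A player is either active or idle. An *active* player has a hypothesis $h$, a role $r\in\{1,\dots,N\}$, and a clock that gives her position in the script. She holds, except in steps $k$ at which coordinate $r$ changes from $s^{k-1}$ to $s^k$.

In such a step she makes a *move*, which consists of up to $R$ trials. A trial is $L$ periods of search followed by $2L$ periods of holding. She accepts the trial if her empirical payoff distribution over its last $L$ periods is within $2\rho$ of the target $h_r(s^k)$. After accepting she holds for the rest of the unit.

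She also *tests* every unit of stage $k$ except the first two and the last. If her empirical payoff distribution in a tested unit is not within $2\rho$ of $h_r(s^k)$, she becomes idle.

An *idle* player holds. In each period she becomes active with probability $1/(TU)$. She then draws $(h,r,k)$ uniformly and starts at the third unit of stage $k$. All of this requires only finite memory.

*Step 4: a likely event.* Fix a horizon of $B$ units and $\zeta>0$. We can choose $R$, and then any large $L$, so that with probability at least $1-\zeta$ the following hold from the fourth unit to the horizon.

**E1.** A player's action changes only during her own moves, and it is constant during the last $L$ periods of each trial.

**E2.** In any $L$ consecutive periods with a constant outcome $s$, each player's empirical payoff distribution is within $\rho$ of $G_i(s)$.

**E3.** If the others play $s_{-i}$ throughout a move of $i$, and her target is within $\rho$ of $G_i(\beta,s_{-i})$, then she ends the move playing $\beta$.

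The number of holding spells is bounded independently of $L$, so C1 gives E1. The Azuma–Hoeffding inequality and a union bound give E2.

For E3, note that under E1 and E2 a trial is accepted exactly when she ends it playing $\beta$. Indeed, any other action gives an empirical distribution at least $\gamma-2\rho>2\rho$ from the target. By C2, the probability that some move runs all $R$ trials while some action ends none of them is at most $NBm(1-c_0)^R$. This is small if $R$ is large.

Call the event on which E1–E3 hold $\mathcal E$.

*Step 5: passing the tests implies the right frequencies.* Call a stretch of five cycles *quiet* if nobody switches between active and idle during it. We claim that on $\mathcal E$, if a stretch is quiet and someone is active, then everyone is active and the empirical distribution in its middle cycle is within $3\varepsilon/5$ of $\Phi(G)$.

Let $i$ be active, and consider a step of hers that begins at time $\tau$, measured in units, in the central three cycles. She tests the units $[\tau-2,\tau-1)$ and $[\tau+2,\tau+3)$ against lotteries at least $\gamma$ apart. Both tests pass and $6\rho<\gamma$. By E2 the outcome cannot be constant on $[\tau-2,\tau+3)$. So by E1 somebody's move begins within three units of $\tau$.

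All schedules are periodic during the stretch. Modulo $T$, player $i$ has $n$ steps with disjoint three-unit neighborhoods, and each active player makes $n/N$ moves. Hence all $N$ players are active, and the moves correspond one to one with the steps of $i$.

The same holds for every player. So the time between two successive moves is within six units of the corresponding duration in each player's script. Distinct durations differ by at least 20. Therefore all players have the same hypothesis $h$ and agree on the stage. The move at step $k$ is made by a player whose role is the coordinate that changes at that step. So every role is filled, and the roles $r_1,\dots,r_N$ form a permutation.

Between the moves at steps $k$ and $k+1$ the outcome is constant, say $o^k$. Every player passes a test in that interval, so

$$\|G_i(o^k)-h_{r_i}(s^k)\|\le3\rho\quad\text{for all }i.\tag{8}$$

This applies to all stages in the central three cycles. Apply Definition 3(iii) to both $G$ and $h$. Since $6\rho<\gamma$, (8) shows that $o^k=o^j$ if and only if $s^k=s^j$. Thus $\sigma(s^k)=o^k$ defines a bijection of $S$.

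The circuit uses every adjacent pair, and during a move only the mover's action changes. So coordinate $i$ of $\sigma(s)$ depends only on coordinate $r_i$ of $s$. That is, $\sigma$ is a relabeling, and (8) says that $\|G-\sigma h\|\le3\rho$. Hence $\Phi(G)$ is within $\varepsilon/5$ of $\sigma\Phi(h)$.

On any one player's clock, the outcome is $\sigma(s^k)$ for all but at most seven units of stage $k$. So the empirical distribution in the middle cycle is within $\varepsilon/5+14n/T\le2\varepsilon/5$ of $\sigma\Phi(h)$. This proves the claim.

*Step 6: the players eventually pass.* Suppose everyone is idle and the outcome is $s$. Suppose that within $U$ periods they all become active with a common hypothesis within $\rho$ of $G$, roles $r_i=i$, and a common stage $k$ with $s^k=s$. Call this a *correct start*.

Their clocks then differ by less than one unit. So each move falls within three untested units of every player, and moves do not overlap. On $\mathcal E$, induction with E1 and E3 shows that play follows the script. By E2 no test fails before the horizon.

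Now take any date, from the fourth unit on, at which someone is idle. Imagine that each player tosses her activation coin in every period and ignores it while active. Consider the event that no coin succeeds for $5N$ cycles, and that in the next $U$ periods every coin succeeds, with first draws that would give a correct start from the outcome then prevailing. Given the past, this event has probability at least

$$\kappa=4^{-5N^2}\,\big(2TnN|\mathcal H|\big)^{-N}.$$

During those $5N$ cycles at most $N-1$ players change status, so one of the $N$ five-cycle stretches is quiet. Someone is idle in it. By Step 5, on $\mathcal E$ everyone is idle in it. They stay idle, with a constant outcome, until the coins succeed. So a correct start occurs.

Call the $5N+1$ cycles after such a date an *attempt*. Begin each new attempt at the first date after the previous attempt at which someone is idle. On $\mathcal E$, no attempt follows a successful one. The expected number of attempts, counted on $\mathcal E$, is therefore at most $1/\kappa$.

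Step 5 applies to every cycle that is at least two cycles away from all attempts, from the first three units, and from the horizon. The expected number of other cycles, counted on $\mathcal E$, is at most $(5N+6)/\kappa+5$. This bound does not depend on $B$, $R$ or $L$.

Choose $B$, a multiple of $T$, so that the bound is at most a fraction $\varepsilon/20$ of all cycles. Take $\zeta=\varepsilon/20$, choose $R$ and $L$ as in Step 4, and put $M=BU$. Then, for every $G\in K$ and every initial state,

$$E\|\hat\mu-\Phi(G)\|_1\le\tfrac{3}{5}\varepsilon+2\big(\tfrac{\varepsilon}{20}+\tfrac{\varepsilon}{20}\big)<\varepsilon.$$

QED.

### Proof of Corollary 1

The transition probabilities of a finite process are continuous in $G$, and its stationary distribution is unique. So $\mu_G$ is continuous. For a symmetric process, uniqueness also gives $\mu_{\sigma G}=\sigma\mu_G$. Both properties pass to uniform limits.

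Conversely, apply Theorem 2(a) to the linear Bush–Mosteller rule. After each update, round every propensity down to a multiple of $1/n$. Give the remainder to the action played if $x\ge0$, and to a uniformly chosen other action if $x<0$. The rounded rule ignores the names of actions and satisfies the Law of Effect as stated in Section 3. Add a small probability of inertia to each adjustment.

The Bush–Mosteller update is Lipschitz in $p$. So, as $n\to\infty$ and the inertia vanishes, the law of the first $M$ outcomes approaches that of the original model, uniformly in the game and the initial state. The new process therefore reproduces $\Phi$ within $2\varepsilon$. Starting it in its stationary distribution gives $\|\mu_G-\Phi(G)\|_1\le2\varepsilon$ for all $G\in K$. QED.

### Proof of Theorem 3 and Corollary 2

Fix $i$ and $\alpha$, and let $g$ be the lead of $\alpha$. By stationarity and (2), $|Er_i-Ea_i|\le\delta/\lambda$. Hence

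$$Ex_i\le u_i-\sum_jw_{ij}u_j+\delta/\lambda.$$

There are three cases.

- If $\alpha$ is played and $g\ge0$, then $g'-g\le x_i$, because $H\ge D$.
- If $\alpha$ is played and $g<0$, then $g'-g\le\max(x_i,0)\le x_i+D$.
- If $\alpha$ is not played, then $g'-g\le D\le x_i+2D$.

The third case has probability $1-\mu_i(\alpha)$. The second is no more likely than the third, since $p(\alpha)\le1/2$ when $g<0$. Therefore

$$0=E(g'-g)\le Ex_i+3D\big(1-\mu_i(\alpha)\big),$$

which proves the theorem.

In the limit described in the corollary, the expected payoffs at $s$ satisfy $u_i\ge\sum_jw_{ij}u_j$ for all $i$. So the players with the lowest payoff put weight only on one another. By nondecomposability they comprise everyone. QED.

### Proof of Theorem 4

Let $Z'$ be the finite set of all possible reference payoffs of all players. It contains $Z$ and has the same extremes. In Step 1 and in case (a) of Step 2 of the proof of Theorem 2, build the grid and the coarse rule from $Z'$, and drive them by the reference payoff. Continue to update the controller by the player's own payoff. The rule is then admissible in the new sense.

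Wherever those steps prescribe that a player receives $\underline z$ or $\overline z$, prescribe that all players do. Such an event has conditional probability at least $\gamma^N$, and it makes her own payoff and her reference payoff equal. The three bounds on the stimulus are unchanged. So C1 and C2 hold with new constants. Steps 3 to 6 use nothing else about the aspiration rule. QED.

## Bibliography

[1] Babichenko, Yakov. 2012. "Completely Uncoupled Dynamics and Nash Equilibria." *Games and Economic Behavior* 76:1-14.

[2] Bendor, Jonathan, Daniel Diermeier and Michael Ting. 2002. "The Empirical Content of Adaptive Models." Manuscript, December 20.

[3] Bendor, Jonathan, Daniel Diermeier and Michael Ting. 2007. "Comment: Adaptive Models in Sociology and the Problem of Empirical Content." *American Journal of Sociology* 112:1534-45.

[4] Bergin, James, and Barton Lipman. 1996. "Evolution with State-Dependent Mutations." *Econometrica* 64:943-56.

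[5] Bush, Robert, and Frederick Mosteller. 1955. *Stochastic Models for Learning.* New York: Wiley.

[6] Chasparis, Georgios. 2025. "Aspiration-based Perturbed Learning Automata in Games with Noisy Utility Measurements. Part A." arXiv:2511.11602.

[7] Chasparis, Georgios, Ari Arapostathis and Jeff Shamma. 2013. "Aspiration Learning in Coordination Games." *SIAM Journal on Control and Optimization* 51:465-90.

[8] Cho, In-Koo, and Akihiko Matsui. 2005. "Learning Aspiration in Repeated Games." *Journal of Economic Theory* 124:171-201.

[9] Chung, Wesley, Valentin Thomas, Marlos Machado and Nicolas Le Roux. 2021. "Beyond Variance Reduction: Understanding the True Impact of Baselines on Policy Optimization." *International Conference on Machine Learning.* arXiv:2008.13773.

[10] Debreu, Gerard. 1974. "Excess Demand Functions." *Journal of Mathematical Economics* 1:15-21.

[11] Erev, Ido, and Alvin Roth. 1998. "Predicting How People Play Games." *American Economic Review* 88:848-81.

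[12] Foster, Dean, and H. Peyton Young. 2003. "Learning, Hypothesis Testing, and Nash Equilibrium." *Games and Economic Behavior* 45:73-96.

[13] Gilboa, Itzhak, and David Schmeidler. 1996. "Case-Based Optimization." *Games and Economic Behavior* 15:1-26.

[14] Goeree, Jacob, Charles Holt and Thomas Palfrey. 2005. "Regular Quantal Response Equilibrium." *Experimental Economics* 8:347-67.

[15] Haile, Philip, Ali Hortaçsu and Grigory Kosenok. 2008. "On the Empirical Content of Quantal Response Equilibrium." *American Economic Review* 98:180-200.

[16] Hairer, Martin, Jonathan Mattingly and Michael Scheutzow. 2011. "Asymptotic Coupling and a General Form of Harris' Theorem with Applications to Stochastic Delay Equations." *Probability Theory and Related Fields* 149:223-59.

[17] Karandikar, Rajeeva, Dilip Mookherjee, Debraj Ray and Fernando Vega-Redondo. 1998. "Evolving Aspirations and Cooperation." *Journal of Economic Theory* 80:292-331.

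[18] Knaster, Bronisław, Kazimierz Kuratowski and Stefan Mazurkiewicz. 1929. "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe." *Fundamenta Mathematicae* 14:132-37.

[19] Macy, Michael, and Andreas Flache. 2002. "Learning Dynamics in Social Dilemmas." *Proceedings of the National Academy of Sciences* 99:7229-36.

[20] Macy, Michael, and Andreas Flache. 2007. "Reply: Collective Action and the Empirical Content of Stochastic Learning Models." *American Journal of Sociology* 112:1546-54.

[21] Mantel, Rolf. 1974. "On the Characterization of Aggregate Excess Demand." *Journal of Economic Theory* 7:348-53.

[22] Marden, Jason, H. Peyton Young and Lucy Pao. 2014. "Achieving Pareto Optimality Through Distributed Learning." *SIAM Journal on Control and Optimization* 52:2753-70.

[23] Norman, M. Frank. 1972. *Markov Processes and Learning Models.* New York: Academic Press.

[24] Pliss, Victor. 1972. "On a Conjecture of Smale." *Differentsial'nye Uravneniya* 8:268-82.

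[25] Sonnenschein, Hugo. 1973. "Do Walras' Identity and Continuity Characterize the Class of Community Excess Demand Functions?" *Journal of Economic Theory* 6:345-54.

[26] Sutton, Richard, and Andrew Barto. 1998. *Reinforcement Learning: An Introduction.* Cambridge: MIT Press.

[27] Weinstein, Jonathan, and Muhamet Yildiz. 2007. "A Structure Theorem for Rationalizability with Application to Robust Predictions of Refinements." *Econometrica* 75:365-400.
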